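# Inverting heat persistence: one diagram determines a random graph at polynomial precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Heat Persistence Distance (HPD) compares two graphs through the extended persistence diagrams of their heat kernel signatures. We determine how much of a graph these diagrams retain. For any graph on $n$ vertices and any injective vertex function, the diagram of loops agrees with the adjacency matrix up to $2n\log_2 n$ entries, and this order is optimal. We then consider graphs with independent edges whose probabilities are arbitrary but bounded away from $0$ and $1$. An HPD of $o(n^{-5/2})$ forces agreement on all but $o(n^2)$ pairs of vertices, and the exponent $5/2$ is sharp. With high probability, one diagram at one diffusion time, known to $O(\log n)$ bits per coordinate, determines the graph up to isomorphism. The topological step is necessary: the signature alone, known at all vertices and all times to precision $e^{-\sqrt n/3}$, does not even determine a typical graph approximately.

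## 1 Introduction

When no node correspondence is available, graphs are compared through summaries that do not depend on the labels. One such summary filters the graph by its Heat Kernel Signature (HKS) [15] and records the extended persistence diagrams [6]. It was proposed for learning tasks by Carrière et al. [4], who proved its stability. Lasalle [12] used it to define the HPD process and to build confidence bands and two-sample tests. These guarantees say that close graphs have close diagrams, and that a difference between mean HPD curves is eventually detected. They do not say which differences between graphs survive the passage to diagrams.

Known inverse results for persistence concern other situations. Shapes and embedded graphs are determined by their diagrams in many directions [19, 2], and generic metric graphs by one diagram for every base point [13]. A single diagram distinguishes a Reeb graph from those sufficiently close to it [5]. The recent work [14] recovers a diffusing signal from persistence when the graph is known.

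On the spectral side, Xiang [20] proved that almost every graph is determined by its spectrum together with that of its complement. Arvind et al. [1] identify almost every graph from its eigenvalues and spectral projections, and ask whether the diagonals of the projections suffice. Fuhlbrück et al. [9] show that closed walks of length at most four distinguish the vertices of almost every graph. These results use exact data. Since there are $2^{(1/2+o(1))n^2}$ unlabelled graphs, a summary made of $O(n)$ numbers needs $\Omega(n)$ bits per number to identify most of them.

### 1.1 Our contributions

We prove quantitative inverse theorems for the HPD, in which the competing graph is arbitrary.

The first is deterministic. The loops of a graph are recorded, with $O(n\log n)$ exceptions, exactly at the pairs of values taken at the two ends of an edge (Theorem 1). This holds for every injective vertex function.

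The others concern random graphs, including any fixed graph in which each pair is flipped with a small constant probability. The HPD starts to resolve the edges of the graph at the scale $n^{-5/2}$ (Theorem 3). Our main result is that, with high probability, the HPD process separates the graph from *every* non-isomorphic graph on at most $n$ vertices by an inverse polynomial margin (Theorem 4). For the HKS without persistence, the margin is exponentially small in $\sqrt n$ (Theorem 5). To our knowledge, these are the first global identification results at polynomial precision for heat persistence.

### 1.2 Organisation

Section 2 gives the definitions and the deterministic results. Section 3 states the results on the HPD and a statistical consequence. All proofs are in the Appendix.

## 2 Reading a graph from its persistence diagram

### 2.1 Background and definitions

**Graphs.** Let $\mathcal G_n$ be the set of simple unweighted graphs on a vertex set $V$ of size $n$. We write $A$ for the adjacency matrix, $d_v$ for the degrees, and
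$$L=\sum_{\{x,y\}}A_{xy}(e_x-e_y)(e_x-e_y)^T$$
for the Laplacian, whose eigenvalues lie in $[0,n]$. Objects attached to a second graph $G'$ carry a prime. The *edit distance* $d_E(G,G')$ is the minimum, over all bijections between the vertex sets, of the number of pairs that are adjacent in exactly one of the two graphs.

**Persistence on graphs.** For $f:V\to\mathbb R$, let $G_\alpha$ and $G^\alpha$ be the subgraphs induced by $\{f\le\alpha\}$ and $\{f\ge\alpha\}$. Extended persistence [6] follows the homology of $G_\alpha$ as $\alpha$ increases, and then that of the pair $(G,G^\alpha)$ as $\alpha$ decreases. It produces four diagrams, $Ord_0$, $Rel_1$, $Ext_0$ and $Ext_1$. The last one describes the loops.

The bottleneck distance $d_B$ is the least $\ell^\infty$ displacement needed to match two diagrams, where points may also be matched to the diagonal. For each of the four constructions $Dg$, the stability theorem (see [12, Theorem 1]) states that
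$$d_B\big(Dg(G,f),Dg(G,\tilde f)\big)\le\|f-\tilde f\|_\infty. \tag{2.1}$$

**Heat persistence.** The HKS is $h_t(G)(v)=(e^{-tL})_{vv}$. The HPD of [12] is
$$H_t(G,G')=\max_{Dg}\ d_B\big(Dg(G,h_t(G)),\,Dg(G',h_t(G'))\big).$$

### 2.2 A general inverse result

When $f$ is injective and $u\neq v$, let $\mu_{uv}$ be the multiplicity in $Ext_1(G,f)$ of the point whose two coordinates are $f(u)$ and $f(v)$.

**Theorem 1.** *For every $G\in\mathcal G_n$ and every injective $f$,*
$$\sum_{\{u,v\}}|\mu_{uv}-A_{uv}|\le 2n\log_2 n.$$
*For the hypercube with its vertices in binary order, the sum equals $n\log_2n-n+1$.*

The next statement allows for ties and for errors in the diagram.

**Proposition 2.** *Let $G,G'\in\mathcal G_n$ carry functions $f,f'$ with $d_B(Ext_1(G,f),Ext_1(G',f'))<\varepsilon$. Assume that every vertex of $G$ lies in a clique of size four. Let $k$ be the number of vertices $v$ such that $|f(v)-f(u)|<4\varepsilon$ for some $u\ne v$. Then*
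$$d_E(G,G')\le 2kn+4n\log_2n.$$
*If $k=0$, the vertices of $G'$ can be relabelled so that $\|f-f'\|_\infty<\varepsilon$ and $\mu'=\mu$.*

Both statements are proved in Appendix A. The count in Theorem 1 uses zigzag paths, a device that we take from the work of Győri et al. [10] on ordered cycles.

## 3 Back to the heat persistence distance

Fix $p\in(0,1/2]$. A random graph in $\mathcal G_n$ is called *$p$-random* if its edges are independent and each has a probability in $[p,1-p]$. This covers dense Erdős–Rényi graphs, dense block models, and any fixed graph whose pairs are flipped independently with probability $p$. From now on, $n$ is large and the constants $c,C>0$ depend only on $p$.

### 3.1 The resolution of the HPD

**Theorem 3.**

1. *Let $G$ be $p$-random. For all $0<t\le 1/(100n)$ and $\varepsilon>0$,*
$$\mathbb E\Big[\max\big\{d_E(G,G'):\ G'\in\mathcal G_n,\ H_t(G,G')<\varepsilon\big\}\Big]\le Cn^{3/2}\Big(1+\frac{\varepsilon}{t^3}\Big).$$
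2. *Let $G$ be uniform on $\mathcal G_n$. With probability $1-o(1)$, there is $G'\in\mathcal G_n$ such that*
$$d_E(G,G')\ge n^2/5\qquad\text{and}\qquad \sup_{t\ge0}H_t(G,G')\le Cn^{-5/2}\log^5n.$$

At $t=1/(100n)$, the first bound is $o(n^2)$ as soon as $\varepsilon=o(n^{-5/2})$. By the second part, at a slightly coarser scale even the whole process can confuse graphs that differ on 40% of their pairs.

### 3.2 Exact identification

**Theorem 4.** *Let $G$ be $p$-random. With probability at least $1-Cn^{-1/2}$, every graph $G'$ that has at most $n$ vertices and is not isomorphic to $G$ satisfies*
$$H_t(G,G')\ \ge\ d_B\big(Ext_1(G,h_t(G)),\,Ext_1(G',h_t(G'))\big)\ \ge\ \frac{t^4}{120}\qquad\text{for all }0<t\le n^{-5}.$$
*In particular, $\sup_{t\in[0,T]}H_t(G,G')\ge n^{-20}/120$ whenever $T\ge n^{-5}$.*

The proof, in Appendix C, uses both the multiplicities of the points and their coordinates. The multiplicities confine the difference between $G$ and $G'$ to a sparse set of pairs, most of which are close in the order induced by the HKS. The coordinates give the diagonals of $L,\dots,L^4$.

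The difficulty is that the order depends on the graph in a complicated way. We therefore rule out all $n!$ orders at once. This requires showing that each candidate difference satisfies the diagonal constraints with probability at most $n^{-1.1n}$.

The vertex values alone are far from sufficient.

**Theorem 5.** *Let $G$ be uniform on $\mathcal G_n$. With probability $1-o(1)$, there is $G'\in\mathcal G_n$ such that*
$$d_E(G,G')\ge n^2/5\qquad\text{and}\qquad\sup_{t\ge0}\|h_t(G)-h_t(G')\|_\infty\le e^{-\sqrt n/3}.$$

The same limitation applies to any descriptor that is a Lipschitz function of the signature values, such as the normalized heat trace of [18].

### 3.3 Statistical application

**Corollary 6.** *Let $G_1,\dots,G_N\in\mathcal G_n$ be random graphs, possibly dependent, each distributed as a mixture of $p$-random graphs. Let $t=n^{-5}$. Suppose that each diagram $Ext_1(G_i,h_t(G_i))$ is observed with an arbitrary bottleneck error smaller than $t^4/240$. Then a rule that does not depend on the distributions recovers all $N$ isomorphism classes with probability at least $1-CNn^{-1/2}$.*

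Indeed, it suffices to return any graph whose diagram is at distance less than $t^4/240$ from the observation, and to apply Theorem 4.

Thus, for $N=o(\sqrt n)$, every label-invariant procedure can be reproduced with probability $1-o(1)$ from diagrams rounded to $O(\log n)$ bits. This includes the Neyman–Pearson test between two exchangeable models, the benchmark used in [12]. The statement concerns the information in the diagrams. It does not assert that the particular test based on mean HPD curves is optimal.

## 4 Conclusion

Heat persistence identifies a randomly perturbed graph approximately at the sharp scale $n^{-5/2}$, and exactly at an inverse polynomial scale. The signature from which it is computed does neither at any polynomial scale.

Three questions are left open. The best exponent for exact identification lies between $5/2$ and $20$, and we did not optimize the upper value. Theorem 1 reads most edges directly, but our exact decoder is an exhaustive search. Finally, the probabilistic results cover only dense graphs.

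# Appendix

## A Proofs of Theorem 1 and Proposition 2

Choose an order on $V$ along which $f$ is non-decreasing, and identify $V$ with $\{1,\dots,n\}$. An interval of vertices also denotes the subgraph that it induces. For $a<b$, let $c_{ab}$ be the number of components of the open interval $(a,b)$ that contain both a neighbour of $a$ and a neighbour of $b$. Set
$$\mu_{ab}=(A_{ab}+c_{ab}-1)_+. \tag{A.1}$$
The first lemma shows that this agrees with the notation of Section 2. It is an explicit form of the classical link between extended persistence and interlevel sets [3].

**Lemma 1.** *Up to diagonal points, $Ext_1(G,f)$ consists of the points $(f(b),f(a))$ with $a<b$, each taken $\mu_{ab}$ times. Moreover, the first Betti number of every interval $I$ satisfies*
$$\beta_1(I)=\sum_{a<b,\ a,b\in I}\mu_{ab}. \tag{A.2}$$

*Proof.* Suppose that $(a,b)$ has $k$ components, of which $i$ are adjacent to $a$ and $j$ to $b$. Then $[a,b)$ has $k-i+1$ components and $(a,b]$ has $k-j+1$. The number of components of $[a,b]$ is
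$$k-(i+j-c_{ab})+1+\mathbf 1\{A_{ab}+c_{ab}=0\}.$$
Euler's formula therefore gives
$$\beta_1[a,b]-\beta_1[a,b)-\beta_1(a,b]+\beta_1(a,b)=\mu_{ab}.$$
Summing over the pairs in $I$ proves (A.2).

The number of points of $Ext_1$ with birth at most $\alpha'$ and death at least $\alpha$ is the dimension of the kernel of $H_1(G_{\alpha'})\to H_1(G,G^\alpha)$. A graph has no 2-cells, so this kernel is the cycle space of $G_{\alpha'}\cap G^\alpha$. By (A.2), the proposed multiset has the same counts, and these counts determine a diagram. ∎

Call an edge $ab$ *hidden* if $c_{ab}=0$. Its *length* is $|b-a|$. Let $r^-(v)$ and $r^+(v)$ be the largest lengths of hidden edges from $v$ to the left and to the right, with value $0$ if there is none. A *cut* is a partition of $V$ into two intervals.

**Lemma 2.**

1. *The sum of $|\mu_{ab}-A_{ab}|$ over all pairs is at most twice the number of hidden edges. The same holds when both are restricted to the pairs crossing a given cut.*
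2. *The number of hidden edges is at most $\frac12\sum_v\log_2\big((1+r^-(v))(1+r^+(v))\big)$.*

*Proof.* By (A.1), $\mu_{ab}-A_{ab}$ equals $-1$ on hidden edges and is non-negative elsewhere. Write $\beta_0$ for the number of components. By (A.2), the sum of $\mu_{ab}-A_{ab}$ over all pairs is $\beta_0(G)-n\le0$. Its sum over the pairs crossing a cut $(I,I')$ is $\beta_0(G)-\beta_0(I)-\beta_0(I')\le0$. This proves the first part.

A *zigzag* is a path $v_0,\dots,v_k$ of hidden edges, with $k\ge1$, in which each $v_{i+1}$ lies strictly between $v_{i-1}$ and $v_i$. We claim that two distinct zigzags leaving a vertex on the same side have different endpoints.

This is clear if one extends the other. Otherwise they branch at a vertex $u$, towards vertices $z$ and $z'$, where we may assume that $z'$ lies strictly between $u$ and $z$. All later vertices of both paths lie strictly between $u$ and $z$. A common endpoint would connect $z'$ to a neighbour of $z$ inside this open interval. This is impossible because $uz$ is hidden, so the claim holds.

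For a hidden edge $e=ab$ with $a<b$, let $x_e$ count the zigzags starting with $a,b$, and let $y_e$ count those starting with $b,a$. List the hidden edges from $b$ to the left as $e_1,\dots,e_d$, by increasing length. Then $x_{e_i}=1+\sum_{j<i}y_{e_j}$. Telescoping and using the claim,
$$\prod_{i=1}^d\frac{x_{e_i}+y_{e_i}}{x_{e_i}}=1+\sum_{j=1}^dy_{e_j}\le1+r^-(b).$$
The symmetric inequality holds on the right. Multiplying all these inequalities gives
$$\prod_{e\text{ hidden}}\frac{(x_e+y_e)^2}{x_ey_e}\le\prod_v(1+r^-(v))(1+r^+(v)).$$
Every factor on the left is at least $4$. ∎

*Proof of Theorem 1.* The upper bound follows from Lemma 2, since $1+r^\pm(v)\le n$.

In the hypercube, an edge of length $2^j$ joins the two halves of a dyadic interval of size $2^{j+1}$. All edges between these halves have length $2^j$, so no other one lies within its span. Hence all $\frac n2\log_2n$ edges are hidden. Since $\sum(\mu_{ab}-A_{ab})=1-n$, the stated value follows. ∎

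*Proof of Proposition 2.* Fix a matching of the diagrams that moves each point by less than $\varepsilon$. Let $U$ be the set of the $n-k$ vertices whose value is at distance at least $4\varepsilon$ from all other values.

Let $v\in U$. In a clique of size four containing $v$, two of the other vertices lie on the same side of $v$. If $u$ is the farther of the two, then $\mu_{uv}\ge1$ by (A.1). The corresponding point is at distance at least $2\varepsilon$ from the diagonal, so it is matched to a point of the other diagram. Hence some vertex $\sigma(v)$ of $G'$ satisfies $|f'(\sigma(v))-f(v)|<\varepsilon$. The map $\sigma$ is injective on $U$. Extend it to a bijection, and use it to relabel $G'$.

Let $U'$ be the set of $v\in U$ such that no other vertex $z$ satisfies $|f'(z)-f(v)|<\varepsilon$. Such a vertex $z$ lies outside $U$ and affects at most one $v$. Thus $|V\setminus U'|\le2k$.

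For $a<b$ in $U'$, the copies of $(f(b),f(a))$ can only be matched to copies of $(f'(b),f'(a))$, and conversely. So $\mu_{ab}=\mu'_{ab}$, where each is computed in the order of its own graph. By Lemma 2, the graphs differ on at most $4n\log_2n$ pairs inside $U'$. There are at most $2kn$ other pairs. If $k=0$, then $U'=V$, which gives the last assertion. ∎

## B Proof of the first part of Theorem 3

### B.1 Anti-concentration

Part (a) below is Erdős's argument [7]. Part (b) is an inequality of Halász type [11], in a form close to that of [8].

**Lemma 3.** *Let $\xi_1,\dots,\xi_N$ be independent Bernoulli variables with parameters in $[p,1-p]$.*

*(a) Every antichain of $\{0,1\}^N$ has probability at most $(2pN)^{-1/2}$.*

*(b) Let $M$ be an integer matrix with $q$ rows that contains $J$ disjoint sets of columns, each of rank $q$. Then $\mathbb P(M\xi=y)\le(pJ)^{-q/2}$ for all $y$.*

*(c) A multilinear polynomial of degree exactly $j$, over any field, is non-zero at $\xi$ with probability at least $p^j$.*

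*Proof.* (a) Each bit can be generated by declaring it a fair coin with probability $2p$, and drawing it from another law otherwise. Condition on the set of fair coins, of size $N'$, and on the other bits. Sperner's theorem bounds the probability by $(1+N')^{-1/2}$. Conclude with Jensen's inequality and $\mathbb E(1+N')^{-1}\le(2pN)^{-1}$.

(b) We have $|\mathbb Ee^{2\pi i u\xi_j}|\le\psi(u):=e^{-p\sin^2\pi u}$. Keep $q$ independent columns $M_j$ in each of the $J$ sets $S$. Fourier inversion and Hölder's inequality give
$$\mathbb P(M\xi=y)\le\prod_S\Big(\int_{(\mathbb R/\mathbb Z)^q}\prod_{j\in S}\psi(\theta\cdot M_j)^J\,d\theta\Big)^{1/J}=\Big(\int_0^1\psi^J\Big)^q\le(pJ)^{-q/2}.$$
The equality holds because a non-singular integer matrix preserves the Haar measure of the torus.

(c) Condition on all variables outside a monomial of degree $j$. The remaining polynomial is non-zero at some point of $\{0,1\}^j$. ∎

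For two vertices $u\ne v$ of a $p$-random graph, let $X$, $Y$ and $Z$ be the sets of other vertices adjacent only to $u$, only to $v$, and to neither. Lemma 3(b) and Hoeffding's inequality give
$$\mathbb P(d_u=d_v)\le Cn^{-1/2},\qquad \mathbb P\big(\min(|X|,|Y|,|Z|)<p^2n/2\big)\le e^{-cn}. \tag{B.1}$$

### B.2 Near ties of the signature

Let $K_s=e^{-sL}$, where edge weights in $[0,1]$ are allowed. For $sn\le1$ and $u\ne x$,
$$0\le K_s(u,u)-e^{-sd_u}\le s^2n,\qquad |K_s(u,x)-sA_{ux}|\le s^2n. \tag{B.2}$$
To see this, view $K_s$ as the transition kernel of a random walk. Paths with at least two jumps contribute at most $\sum_{j\ge2}s^jn^{j-1}/j!\le s^2n$. The contribution of a single jump lies between $sA_{ux}e^{-sn}$ and $sA_{ux}$.

We may assume that $\varepsilon\le t/8$, since otherwise the claimed bound exceeds $n^2$. Put $\Delta=K_t(u,u)-K_t(v,v)$. By (B.2), $|\Delta|<4\varepsilon$ implies $d_u=d_v$.

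Condition on all edges except those between $X$ and $Z$. For $x\in X$ and $z\in Z$, set $\gamma_u(s)=K_s(u,x)-K_s(u,z)$, and define $\gamma_v$ likewise. By (B.2), $\gamma_u(s)\ge0.98s$ and $|\gamma_v(s)|\le0.02s$ for $s\le t$. Duhamel's formula gives
$$\frac{\partial\Delta}{\partial A_{xz}}=-\int_0^t\big(\gamma_u(s)\gamma_u(t-s)-\gamma_v(s)\gamma_v(t-s)\big)\,ds\le-\frac{t^3}7,$$
whatever the other weights between $X$ and $Z$ may be.

The configurations for which $\Delta$ lies in a given half-open interval of length $t^3/7$ therefore form an antichain. Lemma 3(a) and (B.1) yield
$$\mathbb P(|\Delta|<4\varepsilon)\le Cn^{-3/2}(1+\varepsilon/t^3).$$
So the number $k$ in Proposition 2 has mean at most $Cn^{1/2}(1+\varepsilon/t^3)$. Every vertex lies in a clique of size four, except with probability at most $n(1-p^6)^{\lfloor(n-1)/3\rfloor}$. Proposition 2 completes the proof. ∎

## C Proof of Theorem 4

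Put $m_k(v)=(L^k)_{vv}$, which is an integer in $[0,n^k]$, and $\mathbf m(v)=(m_1(v),\dots,m_4(v))$. Note that $m_1(v)=d_v$. Set
$$R=\lceil\log^2n\rceil,\qquad w=64R^2.$$

### C.1 Four moments separate the vertices

The analogue of the next lemma for the adjacency matrix of a uniform graph is proved in [9].

**Lemma 4.** *With probability at least $1-Cn^{-1/2}$, the vectors $\mathbf m(v)$ are pairwise distinct.*

*Proof.* Fix $u\neq v$ and expose the edges meeting them. By (B.1), we may assume that $X,Y,Z$ have linear size. The vectors $a=L(e_u-e_v)$ and $b=L(e_u+e_v)$ are now known. The pair $(a_x,b_x)$ equals $(-1,-1)$ on $X$, $(1,-1)$ on $Y$, and $(0,0)$ on $Z$. We have
$$m_3(u)-m_3(v)=a^TLb,\qquad m_4(u)-m_4(v)=a^TL(Lb).$$

Next expose all edges except those between $X$ and $Y$. This determines $Lb$, because $b$ is constant on $X\cup Y$. Each edge between $X$ and $Z$ has coefficient $1$ in $a^TLb$. By Lemma 3(b), this quantity vanishes with probability at most $C/n$.

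Fix $z\in Z$. For $x\in X\cup Y$, flipping $A_{xz}$ changes the parity of $(Lb)_x$ and no other coordinate in $X\cup Y$. So, except with probability $e^{-cn}$, the vector $Lb$ has at least $cn$ even coordinates in $X$ and $cn$ odd coordinates in $Y$.

The remaining edge $xy$ has coefficient $-2((Lb)_x-(Lb)_y)$ in $a^TL(Lb)$, and at least $cn^2$ of these coefficients are non-zero. This gives a further factor $C/n$. Together with (B.1), we obtain $\mathbb P(\mathbf m(u)=\mathbf m(v))\le Cn^{-5/2}$. Sum over the pairs. ∎

### C.2 What the multiplicities leave undetermined

Say that $G$ has property **(P)** if both of the following hold:

- every vertex lies in a clique of size four;
- between any two disjoint sets of $R$ vertices there is a complete bipartite graph with three vertices on each side.

The second condition fails with probability at most $n^{2R}(1-p^9)^{\lfloor R/3\rfloor^2}$. Thus (P) holds with probability at least $1-1/n$.

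The *support* of a symmetric matrix $F$ with zero diagonal is the graph of its non-zero entries. Given an order on $V$, call such a matrix *admissible* if its entries lie in $\{0,\pm1\}$, its support has at most $4n\log_2w$ edges, and at most $w$ of these edges cross any cut.

**Lemma 5.** *Let $G$ have property (P). Suppose that, for some order on $V$, a graph $G'$ on $V$ has $\mu'=\mu$. Then $A-A'$ is admissible. For each order, there are $n^{o(n)}$ admissible matrices.*

*Proof.* Let $\Gamma$ be the graph of the pairs with $\mu_{ab}\ge1$. It has two properties.

First, if $ab\in\Gamma$, then $c'_{ab}\ge1$ by (A.1). So a path of $G'$ joins $a$ to $b$ inside $[a,b]$.

Second, $\Gamma$ has an edge between any two disjoint sets of size $R$. Indeed, take the vertices $x_1<x_2<x_3$ and $y_1<y_2<y_3$ given by (P), with $x_2<y_2$, say. The path $x_1,y_2,x_2,y_3$ shows that $\mu_{x_1y_3}\ge1$.

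Let $I$ be an interval of $3R$ vertices. By the second property, the subgraph of $\Gamma$ induced by $I$ has a component $K$ of size at least $R$. For the same reason, fewer than $R$ vertices outside $I$ have no $\Gamma$-neighbour in $K$. Let $S(I)$ consist of these vertices together with $I$, so that $|S(I)|<4R$. By the first property, $K$ lies in one component of the subgraph of $G'$ induced by $I$. Moreover, every $b\notin S(I)$ is joined to $K$ by a path of $G'$ inside the smallest interval containing $b$ and $I$.

Fix a vertex $a$, and let $I$ consist of the next $3R$ vertices, if they exist. Suppose that $a<b_1<b_2$, that $b_1,b_2\notin S(I)$, and that $ab_1$ is an edge of $G'$. Then the component of $K$ shows that $c'_{ab_2}\ge1$. So $a$ has at most $4R$ hidden edges to the right in $G'$. This is trivial if fewer than $3R$ vertices follow $a$, and the same bound holds to the left.

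Now fix a cut, and let $I$ contain a vertex next to it. A crossing pair $ab$ with both ends outside $S(I)$ has $c'_{ab}\ge1$. Hence at most $16R^2$ hidden edges of $G'$ cross the cut.

It follows that the hidden edges of $G'$ have total length at most $16R^2n$. By Lemma 2 and concavity, their number is at most $n\log_2(1+16R^2)$. These bounds also apply to $G$ itself. Since $A-A'=(A-\mu)-(A'-\mu')$, the first part of Lemma 2 proves admissibility.

To count the admissible matrices, put $s_0=4n\log_2w$. The numbers of edges with each given left end can be chosen in at most $2^{n+s_0}$ ways. The lengths of the $s\le s_0$ edges have sum at most $wn$, which leaves $\binom{wn}s\le(ew)^{s_0}$ choices. There are at most $2^{s_0}$ choices of signs. The total is $\exp(O(n(\log\log n)^2))$. ∎

### C.3 The coordinates remove the remaining freedom

**Proposition 7.** *With probability at least $1-e^{-cn}$, there is no order on $V$ and no non-zero admissible matrix $F$ such that the degrees of $G$ are non-increasing along the order and*
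$$\delta_k(v):=\big((L+F)^k-L^k\big)_{vv}=0\qquad\text{for all }v\in V\text{ and }k\in\{3,4\}.$$

*Proof.* Fix a deterministic $F$. For a vertex $v$, write $\ell=Le_v$, $\varphi=Fe_v$ and $g=L\varphi+F(\ell+\varphi)$. Then $(L+F)^2e_v=L\ell+g$, and
$$\delta_3(v)=2\varphi^TL\ell+\varphi^TL\varphi+(\ell+\varphi)^TF(\ell+\varphi),\qquad \delta_4(v)=2g^TL\ell+|g|^2. \tag{C.1}$$

*Step 1: small supports.* Suppose that the support has at most $n/\log^2n$ edges. There are $e^{O(n/\log n)}$ such matrices, regardless of the order. At least $n/2$ vertices $v$ are isolated in the support, and for them
$$\delta_3(v)=2\sum_{\{x,y\}}F_{xy}A_{vx}A_{vy}.$$
These variables are independent. By Lemma 3(c), they all vanish with probability at most $(1-p^2)^{n/2}$. So this case contributes at most $e^{-cn}$.

From now on, fix an order, an admissible $F$ with more than $n/\log^2n$ edges, and a non-increasing sequence $(d_v^0)$ in $\{0,\dots,n-1\}$. By Lemma 5, there are at most $n!\,4^nn^{o(n)}$ choices. It therefore suffices to prove that
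$$\mathbb P\big(d_v=d_v^0\text{ and }\delta_3(v)=\delta_4(v)=0\text{ for all }v\big)\le n^{-1.1n}. \tag{C.2}$$

*Step 2: separating the variables.* Let $N[\cdot]$ denote closed neighbourhoods in the support of $F$, whose degrees are at most $2w$. Choose greedily a set $W$ of $\lceil n^{0.99}\rceil$ non-isolated vertices whose sets $N[x]$ are pairwise disjoint. For each $x\in W$, choose $x^*$ with $F_{xx^*}\ne0$. Put $U=N[W]$.

Split the order into consecutive intervals of $w^2$ vertices, the last one possibly shorter. Delete $N[U]$, and delete the ends of all support edges that join different intervals. This removes $O(w^2n^{0.99}+n/w)=o(n)$ vertices. Call the non-empty remainders of the intervals *blocks*.

The blocks cover at least $0.99n$ vertices. The sets $N[B]$, for $B$ a block, are disjoint from each other and from $U$. For $v\in B$, the quantities $d_v$, $\ell$, $g$ and $\delta_3(v)$ depend only on the edges of $G$ that meet $N[B]$. Put $r=\lceil n^{0.01}\rceil$.

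*Step 3: degrees and third moments.* Let $\mathcal E$ be the event that $d_v=d_v^0$ and $\delta_3(v)=0$ for all vertices of all blocks. Condition on all edges except those between $U$ and the sets $N[B]$. The constraints of different blocks are then independent.

Fix a block $B$. For $u\ne v$ we have $(L^2)_{uv}=\sum_zA_{uz}A_{vz}-A_{uv}(d_u+d_v)$. Hence (C.1) gives, for $v\in B$,
$$\delta_3(v)=2\sum_uF_{vu}\sum_{z\in U}A_{uz}A_{vz}+\sum_{z,z'\in U}F_{zz'}A_{vz}A_{vz'}+(\text{an affine function of the unexposed edges}). \tag{C.3}$$

Select in $W$ a family of $J_1=\lceil n^{0.97}\rceil$ disjoint groups of $r|B|$ vertices. Assign to each selected $x$ a vertex $v(x)\in B$, so that every $v\in B$ is used $r$ times in each group. Put $\xi_x=A_{v(x)x}$.

No monomial of (C.3) contains two of the variables $\xi_x$. Given all other edges, the $2|B|$ constraints therefore form an integer linear system $M\xi=y$. The column $M_x$ has a $1$ in the degree equation of $v(x)$, and zeros in the other degree equations. By (C.3), the bit $A_{v(x)x^*}$ occurs in exactly one entry of $M$. This is the entry of $M_x$ in the equation $\delta_3(v(x))=0$, and the coefficient of the bit is $\pm2$.

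Let $\theta\in\mathbb F_3^{2|B|}$ be non-zero, and fix a group. If $\theta$ is supported on the degree equations, it does not annihilate all columns of the group. Otherwise it involves some equation $\delta_3(v)=0$. Using the independent bits $A_{vx^*}$ with $v(x)=v$, it then annihilates the group with probability at most $(1-p)^r$.

Full rank modulo $3$ implies full rank over $\mathbb Q$. By Lemma 3(b), the constraints of $B$ thus hold with probability at most
$$(pJ_1)^{-|B|}+J_19^{w^2}(1-p)^r\le n^{-0.96|B|}.$$
Multiplying over the blocks gives
$$\mathbb P(\mathcal E)\le n^{-0.95n}. \tag{C.4}$$

*Step 4: fourth moments.* Now select in $W$ a new family of $J_2=\lceil n^{0.4}\rceil$ disjoint groups, each made of $r$ disjoint *cells* of $\lceil2\sqrt n\rceil$ vertices. Every cell contains more than $n$ pairs. The variables of this step are the edges inside the cells. The event $\mathcal E$ does not depend on them.

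For $v$ in a block, (C.1) shows that $\delta_4(v)$ is affine in these variables. The coefficient of $A_{xy}$ is
$$M_{v,xy}=2(\ell_x-\ell_y)(g_x-g_y),\qquad\text{where}\quad \ell_x=-A_{vx},\quad g_x=-\sum_uF_{vu}A_{ux}-\sum_zF_{xz}A_{vz}.$$
For a block $B$ and a cell $Q$, the submatrix $M_{B,Q}$ depends only on the edges between $N[B]$ and $N[Q]$. All these submatrices are therefore independent.

For $x\ne y$ in $Q$, the monomial $A_{vx}A_{vy^*}$ occurs only in the entry $M_{v,xy}$, with coefficient $\pm2$. By Lemma 3(c), for any non-zero vectors $\theta$ and $\lambda$ over $\mathbb F_3$,
$$\mathbb P(\theta^TM_{B,Q}\lambda\ne0)\ge p^2. \tag{C.5}$$

Expose the rows of $M$ block by block. Before exposing $B$, choose for every cell $Q$ a non-zero vector $\lambda_Q$, indexed by the pairs of $Q$, that annihilates all earlier rows modulo $3$. This is possible because there are fewer than $n$ such rows.

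Call $B$ *good* if, for every group and every non-zero $\theta\in\mathbb F_3^B$, some cell $Q$ of the group has $\theta^TM_{B,Q}\lambda_Q\ne0$. By (C.5), given the earlier blocks, $B$ fails to be good with probability at most
$$J_23^{w^2}(1-p^2)^r\le\exp(-n^{0.005}).$$
The probability that more than $n/(100w^2)$ blocks fail is then at most
$$2^n\exp\big(-n^{1.005}/(100w^2)\big)\le\exp(-n^{1.004}).$$

Outside this event, the good blocks contain at least $0.98n$ vertices. Their rows, restricted to any one group, are linearly independent modulo $3$. Indeed, given a linear relation, consider the last block that it involves. Applying the vectors $\lambda_Q$ chosen for that block contradicts its goodness.

Condition on all edges outside the cells. Lemma 3(b) and (C.4) bound the probability in (C.2) by
$$n^{-0.95n}(pJ_2)^{-0.49n}+\exp(-n^{1.004})\le n^{-1.1n}.\qquad ∎$$

### C.4 End of the proof

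Assume (P) and the conclusions of Lemma 4 and Proposition 7. This has probability at least $1-Cn^{-1/2}$. Adding isolated vertices to $G'$ does not change its diagram $Ext_1$, and $G$ has no isolated vertex. So it suffices to treat $G'\in\mathcal G_n$.

Let $0<t\le n^{-5}$ and $\varepsilon=t^4/120$. The remainder of the Taylor expansion of $(e^{-tL})_{vv}$ at order $j$ has sign $(-1)^{j+1}$ and absolute value at most $(tn)^{j+1}/(j+1)!$. Consider two vertices, in the same graph or in different graphs, whose vectors $\mathbf m$ first differ at the index $j\le4$. Since the moments are integers, their signatures differ by at least
$$\frac{t^j}{j!}\Big(1-\frac{tn^{j+1}}{j+1}\Big)\ge\frac{t^4}{30}=4\varepsilon. \tag{C.6}$$
When $j=1$, the vertex of larger degree has the smaller signature.

Suppose that the two diagrams $Ext_1$ are at distance less than $\varepsilon$. By Lemma 4 and (C.6), Proposition 2 applies with $k=0$. After relabelling $G'$, the signatures differ by less than $\varepsilon$ at every vertex, they induce the same order, and $\mu'=\mu$. By (C.6), $\mathbf m'(v)=\mathbf m(v)$ for all $v$, and the degrees are non-increasing along the order.

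As the degrees agree, $L'-L=A-A'$. This matrix is admissible by Lemma 5, so it is zero by Proposition 7. Hence $G'$ is isomorphic to $G$. ∎

## D Proofs of the lower bounds

In this section $G$ is uniform on $\mathcal G_n$.

**Lemma 6.** *Let $\mathcal A\subset\mathcal G_n$ have probability $1-o(1)$, and let $\Psi$ be a map on $\mathcal A$ that takes $2^{o(n^2)}$ values. With probability $1-o(1)$, there is $G'\in\mathcal A$ with $\Psi(G')=\Psi(G)$ and $d_E(G,G')\ge n^2/5$.*

*Proof.* The binary entropy of $2/5$ is less than $0.98$. So, allowing for the $n!$ relabellings, a ball of radius $n^2/5$ contains at most $2^{0.98\binom n2}$ graphs. The fibres of $\Psi$ of at most this size have total probability $o(1)$. ∎

Let $\Pi$ be the orthogonal projection onto the constant vectors. Put $\tilde L=L-\frac n2(\mathrm{Id}-\Pi)$, $\tilde m_k(v)=(\tilde L^k)_{vv}$ and $\rho=\sqrt n\log n$. With independent uniform signs $\eta_{xy}$,
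$$\tilde L=\tfrac12\sum_{\{x,y\}}\eta_{xy}(e_x-e_y)(e_x-e_y)^T.$$
For symmetric $n\times n$ matrices $B_i$, the inequality of [17] states that $\mathbb P(\|\sum\eta_iB_i\|>u)\le2n\exp(-u^2/(2\|\sum B_i^2\|))$. Here $\|\sum B_i^2\|=n/2$, so $\|\tilde L\|\le\rho$ with probability $1-o(1)$. Since $\tilde L\Pi=0$,
$$h_t(G)(v)=\frac1n+e^{-tn/2}\Big((e^{-t\tilde L})_{vv}-\frac1n\Big). \tag{D.1}$$

### D.1 Proof of Theorem 5

Take $\mathcal A=\{\|\tilde L\|\le\rho\}$ and $K=\lfloor\sqrt n/\log n\rfloor$. Let $\Psi(G)$ list the moments $m_k(v)$ for all $v$ and all $k\le K$. It takes at most $n^{K^2n}=2^{o(n^2)}$ values, and it determines $\tilde m_k(v)$ for $k\le K$.

If $\Psi(G)=\Psi(G')$, then (D.1) and Taylor's formula give, for all $t\ge0$,
$$\|h_t(G)-h_t(G')\|_\infty\le2e^{-t(n/2-\rho)}\frac{(t\rho)^{K+1}}{(K+1)!}\le2\Big(\frac{\rho}{n/2-\rho}\Big)^{K+1}\le e^{-\sqrt n/3}.$$
Apply Lemma 6. ∎

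### D.2 Proof of the second part of Theorem 3

We have $\tilde m_1(v)=d_v-(n-1)/2$ and $\tilde m_2(v)=\tilde m_1(v)^2+(n-1)/4$. Condition on the edges at $v$. This fixes $\tilde\ell=\tilde Le_v$, whose coordinates off $v$ are $\pm1/2$.

The moment $\tilde m_3(v)=\tilde\ell^T\tilde L\tilde\ell$ is affine in the remaining signs, with coefficients at most $1/2$. So Hoeffding's inequality applies to it. The quantity $\tilde m_4(v)^{1/2}=|\tilde L\tilde\ell|$ is a convex, $\sqrt n$-Lipschitz function of these signs. By Talagrand's inequality [16], it deviates from its median by more than $u$ with probability at most $4e^{-u^2/(16n)}$.

By symmetry, the conditional laws depend only on $d_v$. Hence there are deterministic functions $a_3,a_4$ such that the following event $\mathcal A$ has probability $1-o(1)$:
$$\|\tilde L\|\le\rho,\qquad|\tilde m_3(v)-a_3(d_v)|\le n\log n,\qquad|\tilde m_4(v)-a_4(d_v)|\le3\rho^3\qquad\text{for all }v.$$

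Put $\tau=\sqrt n\log^3n$. The *class* of $v$ is the pair $(d_v,j_v)$, where $j_v=\lfloor(\tilde m_3(v)-a_3(d_v))/\tau\rfloor$. Over all graphs in $\mathcal A$, only $q=O(n/\log n)$ classes occur. For such a class $(d,j)$, put $x=d-(n-1)/2$ and
$$\Phi_t(d,j)=\frac1n+e^{-tn/2}\Big(1-\frac1n-tx+\frac{t^2}2\Big(x^2+\frac{n-1}4\Big)-\frac{t^3}6\big(a_3(d)+j\tau\big)+\frac{t^4}{24}a_4(d)\Big).$$
For $0<t\le t_0:=10(\log n)/n$, formula (D.1) gives
$$|h_t(G)(v)-\Phi_t(d_v,j_v)|\le Ce^{-tn/2}(t^3\tau+t^4\rho^3+t^5\rho^5)\le Cn^{-5/2}\log^5n. \tag{D.2}$$

For these times, $\Phi_t$ is strictly decreasing in the lexicographic order on classes. This is clear when $d$ is fixed. When $d$ increases by $i\ge1$, the term $-tx$ decreases by $ti$. The other terms in the bracket change by $O(t^2\rho i+t^3\rho^3+t^4\rho^4)=o(ti)$.

Number the classes from $1$ to $q$ in decreasing lexicographic order. Let $\Psi(G)$ consist of the four diagrams of $G$ filtered by the class numbers. It takes at most $(n^2+1)^{4q^2}=2^{o(n^2)}$ values.

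Suppose that $\Psi(G)=\Psi(G')$. Diagrams commute with strictly increasing changes of the filtering values, so $G$ and $G'$ have the same diagrams for the functions $v\mapsto\Phi_t(d_v,j_v)$. By (2.1) and (D.2),
$$H_t(G,G')\le Cn^{-5/2}\log^5n\qquad\text{for }0<t\le t_0.$$
At $t=0$ the signatures are constant, so $H_0=0$. For $t\ge t_0$, all signature values lie within $e^{-t(n/2-\rho)}\le n^{-4}$ of $1/n$, so $H_t\le n^{-4}$. Lemma 6 completes the proof. ∎
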